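\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\sat}{\models}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\hra}{\hookrightarrow}
\newcommand{\dhra}{\rightleftharpoons}
\newcommand{\dn}{{\downarrow}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CK}{\mathit{CK}}
\newcommand{\AX}{\mathrm{AX}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\tr}{\mathsf{t}}
\newcommand{\Df}{\mathrm{Df}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Refl}{\mathrm{Refl}}
\newcommand{\Kn}{\mathrm{Kn}}
\newcommand{\Nx}{\mathrm{Nx}}
\newcommand{\Sym}{\mathit{Sym}}
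\newcommand{\mi}[1]{\mathit{#1}}

\title{Strong Validity in Unawareness Structures:\\ Common Knowledge and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and R\^ego introduced a 3-valued logic for the unawareness structures of Heifetz, Meier, and Schipper, and proposed axioms for strong validity (truth at all states) in eight classes of structures. We add common knowledge to their language and give a sound and complete axiomatization for each class, with a doubly exponential bound on the size of each state space in a countermodel. We also show that the original system, as listed in the arXiv version, is incomplete, and that one more inference rule repairs it. We then classify the complexity of strong validity for a fixed number of agents and a countably infinite set of primitive propositions. With one agent, or without generalized reflexivity, it is polynomially equivalent to validity in the corresponding Kripke structures. With at least two agents and generalized reflexivity, it is 2EXPTIME-complete if the language has common knowledge; if not, it is EXPSPACE-complete for the analogue of S4 and coNEXPTIME-complete for the analogues of T and S5.
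\end{abstract}

\section{Introduction}

In the usual possible-worlds account of knowledge, agents differ in their information but share a vocabulary. That is a poor description of a situation in which one party has thought of a contingency and another has not. Fagin and Halpern \cite{FH} (henceforth FH) modeled such situations by recording what each agent is aware of at each world. Modica and Rustichini \cite{MR} instead used states at which only some propositions are defined. Heifetz, Meier, and Schipper \cite{HMS06} (henceforth HMS) developed this second idea into a multi-agent model, in which a lattice of state spaces is tied together by projections.

Since a formula can be undefined at a state of an HMS structure, there are two natural notions of validity. A formula is \emph{weakly} valid if no state makes it false, and \emph{strongly} valid if every state makes it true. Weak validity was axiomatized by HMS \cite{HMS08} and by Halpern and R\^ego \cite{HR} (henceforth HR). To study strong validity, HR added an implication $\hra$, with which one can say that a formula is undefined. Their main theorem gives axioms for eight classes of HMS structures, one for each combination of the analogues of reflexivity, transitivity, and the Euclidean property.

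Later completeness theorems concern weak validity or 2-valued semantics. They include those of van Ditmarsch, French, Vel\'azquez-Quesada, and W\'ang \cite{DFVW} for explicit knowledge, Belardinelli and Rendsvig \cite{BR} for Kripke lattice models, and Belardinelli and Schipper \cite{BS} for HMS structures with implicit knowledge. Common knowledge is already defined semantically in \cite{HMS06}, but we know of no axiomatization of it over HMS structures, and of no earlier analysis of the complexity of strong validity.

We strengthen HR's theorem in three ways. First, we prove completeness for all eight classes in a language with a common knowledge operator for every group of agents. This includes a small correction: the system that HR list is incomplete, but becomes complete when a rule from their own propositional calculus is added. Second, we bound the size of the state spaces in a countermodel. Third, we classify the complexity of the logics, for a fixed number of agents and a countably infinite set of propositions. HR observe that their axioms collapse to the standard ones once the third truth value is excluded, so one might expect the standard complexity as well. That is indeed what happens with one agent, or without the analogue of reflexivity. In the remaining cases the complexity goes up. For the partitional structures used by HMS, with two or more agents, PSPACE becomes coNEXPTIME, and with common knowledge EXPTIME becomes 2EXPTIME.

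The reason is that reflexivity, in an HMS structure, takes a state not to itself but to a less expressive description of itself. Two agents can use this to reach exponentially many descriptions of one state. The resulting bounds resemble those for products of modal logics, where Marx \cite{Marx} proved NEXPTIME-completeness of satisfiability for $\mathrm{K}\times\mathrm{S5}$, and Hertling and Krommes \cite{HK} proved EXPSPACE-completeness for $\mathrm{S4}\times\mathrm{S5}$. Our use of tilings and alternating machines follows that literature. Here, however, no modality ranges over the second coordinate, and vocabularies can only shrink.

Section~\ref{sec:back} recalls the models and the HR logic. Section~\ref{sec:ck} presents the axiomatization, and Section~\ref{sec:cx} the complexity results. Section~\ref{sec:concl} has some closing remarks. The longer proofs are in the appendix.

\section{Background}\label{sec:back}

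Throughout, $n\ge1$ is a fixed number of agents, $G$ ranges over nonempty subsets of $\{1,\dots,n\}$, and $\Phi$ is a nonempty set of primitive propositions. We write $\Phi_\phi$ for the set of propositions in $\phi$ and $|\phi|$ for the length of $\phi$. Implicit constants may depend on $n$. All references to HR are to the arXiv version of \cite{HR}.

\subsection{Standard epistemic logic}

\emph{Standard formulas} are built from $\top$ and propositional letters by $\neg$, $\land$, $K_i$, and $\CK_G$. We put $\bot=\neg\top$, $\phi\lor\psi=\neg(\neg\phi\land\neg\psi)$, $\phi\rimp\psi=\neg\phi\lor\psi$, $\Diamond_i\phi=\neg K_i\neg\phi$, and $E_G\phi=\bigwedge_{i\in G}K_i\phi$. An empty disjunction is $\bot$, and an empty conjunction is $\top$.

A Kripke structure has a nonempty set $W$ of worlds, relations $R_1,\dots,R_n$, and a 2-valued interpretation. A \emph{$G$-path} is a path of positive length in $\bigcup_{i\in G}R_i$. The formula $K_i\phi$ holds at $w$ if $\phi$ holds throughout $R_i(w)$, and $\CK_G\phi$ holds at $w$ if $\phi$ holds at the end of every $G$-path from $w$. For $C\subseteq\{r,t,e\}$, the class $\M_n^C$ consists of the structures whose relations are reflexive if $r\in C$, transitive if $t\in C$, and Euclidean if $e\in C$.

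For $B\subseteq\{t,e\}$, the \emph{standard system for $B$} consists of propositional tautologies, modus ponens, necessitation for $K_i$, and the axiom $(K_i\phi\land K_i(\phi\rimp\psi))\rimp K_i\psi$. It also has $K_i\phi\rimp K_iK_i\phi$ if $t\in B$, and $\neg K_i\phi\rimp K_i\neg K_i\phi$ if $e\in B$. When the language has common knowledge, we add the axiom $\CK_G\phi\rimp E_G(\phi\land\CK_G\phi)$ and the rule ``from $\psi\rimp E_G(\phi\land\psi)$ infer $\psi\rimp\CK_G\phi$'' \cite{HM}.

We use the following known facts.

\begin{theorem}[\cite{Ladner,HM,CZ,HR07}]\label{thm:known}\leavevmode
\begin{itemize}
\item[(a)] If $n\ge2$ and $r\in C$, then satisfiability in $\M_n^C$ is PSPACE-complete without common knowledge and EXPTIME-complete with it.
\item[(b)] Without common knowledge, satisfiability is PSPACE-complete for $\M_1^\emptyset$, $\M_1^r$, $\M_1^t$, and $\M_1^{rt}$, and NP-complete for $\M_1^{te}$ and $\M_1^{rte}$. With common knowledge, it is EXPTIME-complete for $\M_1^\emptyset$ and $\M_1^r$.
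\end{itemize}
\end{theorem}

\subsection{The HMS model}

An \emph{HMS structure} has disjoint nonempty \emph{spaces} $S_\Psi$ for $\Psi\subseteq\Phi$, with union $\Sigma$. It has correspondences $\K_i:\Sigma\to2^\Sigma$ and an interpretation $\pi:\Sigma\times\Phi\to\{0,1,1/2\}$ such that, for $s\in S_\Psi$, we have $\pi(s,p)\ne1/2$ exactly when $p\in\Psi$. For $X\subseteq\Psi$ there is a surjection $\rho_{\Psi,X}:S_\Psi\to S_X$. These projections compose, $\rho_{\Psi,\Psi}$ is the identity, and $\rho_{\Psi,X}$ preserves the values of the propositions in $X$.\footnote{HR leave the last requirement implicit; their Lemma C.1 depends on it.}

For $s\in S_\Psi$ and any $X\subseteq\Phi$, write $s_X=\rho_{\Psi,\Psi\cap X}(s)$. For $D\subseteq S_X$, let $D^\uparrow=\bigcup_{\Psi\supseteq X}\rho_{\Psi,X}^{-1}(D)$. We always require the following for $s\in S_\Psi$.
\begin{enumerate}
\item Confinedness: $\K_i(s)\subseteq S_A$ for some $A\subseteq\Psi$.
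\item Projections preserve knowledge (PPK): if $X\subseteq A\subseteq\Psi$ and $\K_i(s)\subseteq S_A$, then $\K_i(s_X)=\{s'_X:s'\in\K_i(s)\}$.
\item Projections preserve ignorance (PPI): if $X\subseteq\Psi$, then $\K_i(s)^\uparrow\subseteq\K_i(s_X)^\uparrow$.
\end{enumerate}
The class $\HH_n^C(\Phi)$, or just $\HH_n^C$, consists of the structures that also satisfy the conditions named in $C$:
\begin{itemize}
\item[($r$)] generalized reflexivity: $s\in\K_i(s)^\uparrow$;
\item[($t$)] if $s'\in\K_i(s)$, then $\K_i(s')\subseteq\K_i(s)$;
\item[($e$)] if $s'\in\K_i(s)$, then $\K_i(s')\supseteq\K_i(s)$.
\end{itemize}
The structures in $\HH_n^{rte}$ are called \emph{partitional}.

\subsection{The FH model}

We need FH structures only as a way of building HMS structures. An \emph{awareness model of type $C$} is a Kripke structure in $\M_n^C$ over $\Phi$ together with maps $A_i:W\to2^\Phi$. If $C\cap\{t,e\}\ne\emptyset$, we require that $A_i(v)=A_i(w)$ whenever $wR_iv$.

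The \emph{lift} of such a model has spaces $S_X=W\times\{X\}$, projections that keep the first coordinate, and
\[
\K_i(w,X)=\{(v,X\cap A_i(w)):wR_iv\}.
\]
A proposition in $X$ has the same value at $(w,X)$ as at $w$. This is the construction in HR's Theorem 3.2(b). The lift belongs to $\HH_n^C$: each condition follows directly from the displayed equation and the identity $\K_i(w,X)^\uparrow=R_i(w)\times\{Y:Y\supseteq X\cap A_i(w)\}$.

\subsection{The HR logic}

The language $\LL_n$ is built from $\top$ and $\Phi$ by $\neg$, $\land$, $\hra$, and the $K_i$. HR's truth tables are easiest to state if we order the values by $1/2\prec0\prec1$, where $1/2$ means undefined. Then $\top$ has value 1, negation exchanges 0 and 1 and fixes $1/2$, and conjunction is the minimum. The value of $a\hra b$ is 1 if $a\preceq b$, and $b$ otherwise. The formula $K_i\phi$ is undefined at $s$ if $\phi$ is. Otherwise it is true if $\phi$ is true throughout $\K_i(s)$, and false if not.

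We write $s\sat\phi$ if $\phi$ has value 1 at $s$. From now on, \emph{valid} means strongly valid, and \emph{satisfiable} means true at some state. The formula $\phi\dhra\psi$ abbreviates $(\phi\hra\psi)\land(\psi\hra\phi)$; it is true exactly when $\phi$ and $\psi$ have the same value. The formulas $\phi=1$, $\phi=0$, and $\phi=1/2$ abbreviate $\neg(\phi\hra\bot)$, $\neg(\neg\phi\hra\bot)$, and $(\phi\hra\bot)\land(\neg\phi\hra\bot)$, respectively. They are always defined and mean what they suggest. We write $\dn\phi$ for $\neg(\phi=1/2)$.

HR's basic system, which we call $\mathrm{HR}_n$, consists of the following.
\begin{description}
\item[\rm Prop$'$.] Substitution instances of formulas without modal operators that have value 1 under every 3-valued assignment.\footnote{Any number of schematic letters may be used, even if $\Phi$ is finite.}
\item[\rm K$'$.] $(K_i\phi\land K_i(\phi\hra\psi))\hra K_i\psi$.
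\item[\rm Conf1.] $(\phi=1/2)\hra K_i(\phi=1/2)$, for $\phi$ built using only $\neg$, $\land$, and $K_1,\dots,K_n$.
\item[\rm Conf2.] $\neg K_i(\phi=1/2)\hra K_i((\phi\lor\neg\phi)=1)$.
\item[\rm B1.] $((K_i\phi)=1/2)\dhra(\phi=1/2)$.
\item[\rm B2.] $((\phi=0\lor\phi=1)\land K_i(\phi=1))\hra((K_i\phi)=1)$.
\item[\rm MP$'$.] From $\phi$ and $\phi\hra\psi$ infer $\psi$.
\item[\rm Gen.] From $\phi$ infer $K_i\phi$.
\end{description}
The axioms corresponding to $r$, $t$, and $e$ are, in that order:
\begin{description}
\item[\rm T$'$.] $K_i\phi\hra\bigl(\phi\lor\bigvee_{p\in\Phi_\phi}K_i(p=1/2)\bigr)$.
\item[\rm 4$'$.] $K_i\phi\hra K_iK_i\phi$.
\item[\rm 5$'$.] $\neg K_i\neg K_i\phi\hra(K_i\phi\lor K_i(\phi=1/2))$.
\end{description}
Given $C$, let $\CC$ be the corresponding set of axioms. HR's Theorem 4.2 asserts that $\mathrm{HR}_n\cup\CC$ is sound and complete for $\LL_n$ with respect to $\HH_n^C$.

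\section{Adding Common Knowledge}\label{sec:ck}

Before extending HR's system, we have to adjust it. Their completeness proof passes from a proof of $\phi=1$ to a proof of $\phi$. This step is not available in $\mathrm{HR}_n$, since $(\phi=1)\hra\phi$ is undefined whenever $\phi$ is.

\begin{proposition}\label{pro:gap}
For every $C\subseteq\{r,t,e\}$, the formula $p\hra(K_1p\lor\neg K_1p)$ is valid in $\HH_n^C$ but not provable in $\mathrm{HR}_n\cup\CC$.
\end{proposition}

\begin{proof}
The formula is valid because $K_1p$ is defined wherever $p$ is. Let $h(\phi)$ be the standard formula obtained from $\phi$ by expanding abbreviations, erasing all negations, and then replacing $\hra$ by $\rimp$. Thus $h(\phi\lor\psi)=h(\phi)\land h(\psi)$, and $h(\phi=k)$ is a tautology for each $k$.

If $\xi$ has no modal operators, then $h(\xi)$ computes whether $\xi$ is defined from whether its letters are. So $h$ takes instances of Prop$'$ to tautologies. Up to equivalence, it takes K$'$, T$'$, and 4$'$ to instances of the standard axioms K, T, and 4. It takes 5$'$ to $K_iK_ih(\phi)\rimp K_ih(\phi)$, and the remaining axioms to $\top$. The two rules become modus ponens and necessitation. Hence the image of every theorem is valid in $\M_n^{rte}$. The image of our formula is equivalent to $p\rimp K_1p$, which is not.
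\end{proof}

The missing rule appears in HR's appendix, in their calculus for the propositional fragment:
\begin{description}
\item[\rm R1.] From $\phi=1$ infer $\phi$.
\end{description}
Let $\AX_n$ be $\mathrm{HR}_n$ together with R1.

Now let $\LL_n^*$ extend $\LL_n$ by the operators $\CK_G$. We take $\CK_G\phi$ to be undefined at $s$ if $\phi$ is. Otherwise it is true if $\phi$ is true at the end of every $G$-path from $s$, with paths taken along the $\K_i$, and false if not. Its value is thus the minimum of the values of $E_G\phi,E_GE_G\phi,\dots$, in keeping with the definition of HMS. The system $\AX_n^*$ has the axioms and rules of $\AX_n$, for the larger language, and two more:
\begin{description}
\item[\rm FP.] $\CK_G\phi\hra E_G(\phi\land\CK_G\phi)$.
\item[\rm Ind.] From $\psi\hra E_G(\phi\land\psi)$ infer $\psi\hra\CK_G\phi$.
\end{description}
These are the principles of Halpern and Moses \cite{HM}, with $\hra$ in place of $\rimp$. No analogue of B1, B2, Conf1, or Conf2 is needed for $\CK_G$.

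\begin{theorem}\label{thm:main}
Let $n\ge1$ and $C\subseteq\{r,t,e\}$, and let $\Phi$ be finite or infinite.
\begin{itemize}
\item[(a)] With respect to $\HH_n^C(\Phi)$, the system $\AX_n^*\cup\CC$ is sound and complete for $\LL_n^*$, and $\AX_n\cup\CC$ is sound and complete for $\LL_n$.
\item[(b)] If $\phi\in\LL_n^*$ is not valid in $\HH_n^C(\Phi)$, then it fails to be true at some state of a structure in $\HH_n^C(\Phi)$ in which each space has at most $2^{2^{O(|\phi|)}}$ states. If $r\notin C$, then $2^{O(|\phi|)}$ states per space suffice.
\end{itemize}
\end{theorem}

Since $\phi$ is weakly valid exactly when $\neg(\phi=0)$ is strongly valid, the theorem also gives a way of proving every weak validity that involves common knowledge.

HR define projections on an infinite canonical model. With common knowledge, the usual method is to work with a finite model instead, and there is no evident way to keep the projections coherent when doing so. We therefore first build a finite Kripke structure that has no projections and need not be reflexive. We then show that a certain finite set of instances of T$'$ allows us to make this structure reflexive and lift it, without changing the truth of the formula at hand (Lemma~\ref{lem:lift}). The set has instances for each subformula \emph{and each subvocabulary}, which accounts for the second exponential in part (b).

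\section{Complexity}\label{sec:cx}

In this section $\Phi$ is countably infinite. The standard language \emph{corresponding} to $\LL_n^*$ is the one with common knowledge, and that corresponding to $\LL_n$ is the one without.

\begin{theorem}\label{thm:cx}
Let $C\subseteq\{r,t,e\}$.
\begin{itemize}
\item[(a)] If $n=1$ or $r\notin C$, then, for each of $\LL_n$ and $\LL_n^*$, validity in $\HH_n^C$ is equivalent under polynomial-time many-one reductions to validity in $\M_n^C$ for the corresponding standard language.
\item[(b)] If $n\ge2$ and $C$ is $\{r\}$, $\{r,e\}$, or $\{r,t,e\}$, then validity for $\LL_n$ in $\HH_n^C$ is coNEXPTIME-complete.
\item[(c)] If $n\ge2$, then validity for $\LL_n$ in $\HH_n^{rt}$ is EXPSPACE-complete.
\item[(d)] If $n\ge2$ and $r\in C$, then validity for $\LL_n^*$ in $\HH_n^C$ is 2EXPTIME-complete.
\end{itemize}
\end{theorem}

For $n\ge2$ and $r\in C$, the comparison with Theorem~\ref{thm:known} is as follows.
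\begin{center}
\begin{tabular}{l|ll|ll}
 & \multicolumn{2}{c|}{without common knowledge} & \multicolumn{2}{c}{with common knowledge}\\
$C$ & $\M_n^C$ & $\HH_n^C$ & $\M_n^C$ & $\HH_n^C$\\ \hline
$\{r\}$ & PSPACE & coNEXPTIME & EXPTIME & 2EXPTIME\\
$\{r,t\}$ & PSPACE & EXPSPACE & EXPTIME & 2EXPTIME\\
$\{r,e\}$, $\{r,t,e\}$ & PSPACE & coNEXPTIME & EXPTIME & 2EXPTIME
\end{tabular}
\end{center}
By the hierarchy theorems, in cases (c) and (d) there is no polynomial-time reduction of strong validity to standard validity. In case (b) there is none unless PSPACE equals NEXPTIME. The constructions behind (c) and (d) also show that the second exponential in Theorem~\ref{thm:main}(b) cannot be removed in those cases.

\begin{corollary}\label{cor:size}
In the settings of Theorem~\ref{thm:cx}(c) and (d), there are satisfiable formulas $\phi_k$, of length polynomial in $k$, such that for all large $k$ every structure of the class in which $\phi_k$ is satisfied has a space with at least $2^{2^k}$ states.
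\end{corollary}

\section{Conclusion}\label{sec:concl}

Common knowledge in HMS structures is captured by the familiar fixed-point axiom and induction rule, once R1 is available. The similarity to standard epistemic logic does not extend to complexity when there are several agents and generalized reflexivity holds. Our lower bounds use $\hra$, and they use a number of propositions that grows with the input. They therefore say nothing about weak validity in the language without $\hra$, or about a fixed finite vocabulary. It would be useful to know which restrictions on the pattern of awareness among the agents restore the standard bounds.

\appendix

\section{Soundness and the 2-Valued Fragment}

Fix $C$ and one of the two languages, and let $\vdash$ denote provability in the associated system, $\AX_n\cup\CC$ or $\AX_n^*\cup\CC$. For $\LL_n$, all clauses about $\CK_G$ should be ignored. The first lemma extends the invariance under projection used by HMS and HR.

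\begin{lemma}\label{lem:proj}
In every HMS structure, $\K_i(s_X)=\{s'_X:s'\in\K_i(s)\}$ for all $s$ and all $X\subseteq\Phi$. If $\Phi_\phi\subseteq X$, then $\phi$ has the same value at $s$ and $s_X$.
\end{lemma}

\begin{proof}
Let $s\in S_\Psi$. For the first claim we may assume that $X\subseteq\Psi$, by confinedness. If $\K_i(s)=\emptyset$, apply PPK with $A=\Psi$. Otherwise let $\K_i(s)\subseteq S_A$ and $Y=X\cap A$. By PPK, $\K_i(s_Y)=\{s'_X:s'\in\K_i(s)\}\subseteq S_Y$. By PPI,
\[
\K_i(s)^\uparrow\subseteq\K_i(s_X)^\uparrow\subseteq\K_i(s_Y)^\uparrow.
\]
So $\K_i(s_X)$ is a nonempty subset of some $S_Z$ with $Y\subseteq Z\subseteq A$. Confinedness gives $Z\subseteq X$, so $Z=Y$. Now PPK at $s_X$ gives $\K_i(s_X)=\K_i(s_Y)$.

It follows that the $G$-paths from $s_X$ are exactly the images of the $G$-paths from $s$. The second claim follows by induction on $\phi$.
\end{proof}

\begin{lemma}\label{lem:sound}
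If $\vdash\phi$, then $\phi$ is valid in $\HH_n^C$.
\end{lemma}

\begin{proof}
An implication is true exactly when it preserves both definedness and truth. It is defined exactly when it preserves definedness. By induction, whether a formula is defined at a state depends only on the space containing that state, and a formula without $\hra$ is defined exactly when all its propositions are. Conf1 and Conf2 therefore follow from confinedness. Prop$'$, K$'$, B1, B2, FP, MP$'$, Gen, and R1 are immediate from the semantics.

For Ind, suppose that $\psi\hra E_G(\phi\land\psi)$ is true everywhere. If $\psi$ is defined at $s$, then so are $\phi$ and $\CK_G\phi$. If $\psi$ is true at $s$, then $\phi\land\psi$ is true at the end of each $G$-path from $s$, by induction on its length.

In T$'$, 4$'$, and 5$'$, each side is defined exactly when $\phi$ is. So suppose that the antecedent is true at $s$. For T$'$, let $\K_i(s)\subseteq S_A$, so that $s_A\in\K_i(s)$. If $\Phi_\phi\subseteq A$, then $s\sat\phi$ by Lemma~\ref{lem:proj}. Otherwise $s\sat K_i(p=1/2)$ for some $p\in\Phi_\phi$. For 4$'$, at each $s'\in\K_i(s)$ the formula $\phi$ is defined, and it is true throughout $\K_i(s')\subseteq\K_i(s)$. For 5$'$, there is $s'\in\K_i(s)$ at which either $\phi$ is undefined or $K_i\phi$ is true. In the first case $s\sat K_i(\phi=1/2)$, by confinedness. In the second case $s\sat K_i\phi$, since $\K_i(s)\subseteq\K_i(s')$.
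\end{proof}

Like HR, we make use of formulas that are always defined. Let $\dd_p$ be $\dn p$, and let $\tr_p$ be $p=1$. A formula is \emph{crisp} if it is a standard formula in the ``letters'' $\dd_p$ and $\tr_p$. When we speak of its subformulas, we treat these letters as atomic. An HMS structure can be viewed as a Kripke structure for these letters, and the two semantics agree on crisp formulas.

We associate with each $\phi$ two crisp formulas, saying that $\phi$ is defined and that it is true. Here $O$ stands for $K_i$ or $\CK_G$.
\[
\begin{array}{l|l|l}
 & \Df & \Tr\\ \hline
\top & \top & \top\\
p & \dd_p & \tr_p\\
\neg\phi & \Df(\phi) & \Df(\phi)\land\neg\Tr(\phi)\\
\phi\land\psi & \Df(\phi)\land\Df(\psi) & \Tr(\phi)\land\Tr(\psi)\\
\phi\hra\psi & \Df(\phi)\rimp\Df(\psi) & (\Df(\phi)\rimp\Df(\psi))\land(\Tr(\phi)\rimp\Tr(\psi))\\
O\phi & \Df(\phi) & \Df(\phi)\land O\,\Tr(\phi)
\end{array}
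\]
The formula $\Tr(\phi)$ has length $O(|\phi|^2)$ and $O(|\phi|)$ distinct subformulas. For crisp $\xi$, let
\[
\Refl_i(\xi)\;=\;K_i\xi\rimp\Bigl(\xi\lor\bigvee_{p\in\Phi_\xi}K_i\neg\dd_p\Bigr).
\]
Finally, put $C^-=C\setminus\{r\}$.

\begin{lemma}\label{lem:crisp}\leavevmode
\begin{itemize}
\item[(a)] $\vdash(\phi=1)\dhra\Tr(\phi)$. In particular, $\vdash\Tr(\phi)$ implies $\vdash\phi$.
\item[(b)] The provable crisp formulas include the axioms of the standard system for $C^-$ and are closed under its rules.
\item[(c)] The formulas $\tr_p\rimp\dd_p$, $\neg\dd_p\rimp K_i\neg\dd_p$, and $K_i\dd_p\lor K_i\neg\dd_p$ are provable. If $r\in C$, so is $\Refl_i(\xi)$ for every crisp $\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
We first justify reasoning by truth tables. Suppose that $\phi_1,\dots,\phi_m$ are provable, and that every 3-valued assignment that makes them true makes $\psi$ true, where formulas $O\xi$ are treated as letters. Both $\phi_j\hra(\phi_j=1)$ and
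\[
(\phi_1=1)\hra\bigl(\cdots\hra((\phi_m=1)\hra(\psi=1))\cdots\bigr)
\]
are instances of Prop$'$. So MP$'$ and R1 give $\vdash\psi$. We use this freely in the following three steps.

\emph{Step 1: if $\vdash\phi\hra\psi$, then $\vdash O\phi\hra O\psi$.} For $K_i$, use Gen and K$'$. This case and FP give $\vdash\CK_G\phi\hra E_G(\psi\land\CK_G\phi)$, and Ind then gives the case of $\CK_G$.

\emph{Step 2: $\vdash\dn O\phi\dhra\dn\phi$.} For $K_i$, this is B1. By FP and B1, $\vdash\dn\CK_G\phi\hra\dn\phi$. Conversely, let $\psi=\phi\land\bot$, which is never true and is defined exactly when $\phi$ is. By B1, $\vdash\psi\hra E_G(\phi\land\psi)$. So $\vdash\psi\hra\CK_G\phi$, and hence $\vdash\dn\phi\hra\dn\CK_G\phi$.

\emph{Step 3: $\vdash((O\phi)=1)\dhra(\dn\phi\land O(\phi=1))$.} Both sides are provably defined, by Step 2. The implication from left to right follows from $\vdash\phi\hra(\phi=1)$ and Steps 1 and 2. For $K_i$, the converse is B2. For $\CK_G$, put
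\[
\theta=\CK_G(\phi=1),\qquad\psi=(\phi\lor\neg\phi)\land\theta.
\]
Since $\vdash((\phi=1)\land\theta)\hra((\phi\land\psi)=1)$, FP and Step 1 give $\vdash\theta\hra K_i((\phi\land\psi)=1)$ for $i\in G$. Now reason by truth tables. If $\psi$ is defined, then so is $\phi\land\psi$, and by B1 so is $K_i(\phi\land\psi)$. If $\psi$ is true, then so is $K_i((\phi\land\psi)=1)$, and by B2 so is $K_i(\phi\land\psi)$. Thus $\vdash\psi\hra E_G(\phi\land\psi)$, and Ind gives $\vdash\psi\hra\CK_G\phi$. Since $\psi$ is true whenever $\dn\phi\land\theta$ is, the converse follows.

Using Step 2, induction on $\phi$ gives $\vdash\dn\phi\dhra\Df(\phi)$. A second induction, using Steps 1 and 3, gives (a).

By Step 2, every crisp formula is provably defined. So classical propositional reasoning is available for crisp formulas, and for crisp $\xi,\xi'$ we have $\vdash(\xi\rimp\xi')\dhra(\xi\hra\xi')$. With Step 1, the principles K$'$, 4$'$, FP, and Ind now yield their standard counterparts. For crisp $\xi$ we also have $\vdash(\xi=1/2)\hra\xi$, and hence $\vdash K_i(\xi=1/2)\hra K_i\xi$. So 5$'$ yields $\neg K_i\neg K_i\xi\rimp K_i\xi$. This proves (b).

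Part (c) follows from Prop$'$, Conf1, Conf2, and T$'$, using Step 1 and the instances $(p=1/2)\dhra\neg\dd_p$ and $((p\lor\neg p)=1)\dhra\dd_p$ of Prop$'$.
\end{proof}

\section{From Kripke Structures to HMS Structures}

The first lemma concerns standard logic only, and we do not claim it as new. It uses Pratt's elimination method \cite{Pratt} and the usual argument for common knowledge \cite{HM}; see \cite{KSZ,RS} for general completeness theorems of this kind. We include a proof because we need all four classes, with bounds.

\begin{lemma}\label{lem:finite}
Let $B\subseteq\{t,e\}$, and let $\chi$ and $\Theta$ be standard formulas with $m$ distinct subformulas in all. The following are equivalent:
\begin{itemize}
\item[(i)] $\neg\chi$ is not provable in the standard system for $B$ with the formula $\Theta$ as a further axiom;
\item[(ii)] in some structure in $\M_n^B$, $\Theta$ holds everywhere and $\chi$ holds somewhere;
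\item[(iii)] there is such a structure with at most $2^{O(m)}$ worlds.
\end{itemize}
Whether they hold can be decided in time exponential in $|\chi|+|\Theta|$.
\end{lemma}

\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i). Let $\Gamma_0$ consist of the subformulas of $\chi$ and $\Theta$, together with $K_i\psi$ and $K_i\CK_G\psi$ for each subformula $\CK_G\psi$ and each $i\in G$. Let $\Gamma=\Gamma_0\cup\{K_iK_i\psi:K_i\psi\in\Gamma_0\}$. A \emph{type} is a subset of $\Gamma$ that respects $\top$, $\neg$, and $\land$, contains $\Theta$, and contains $K_i\psi$ and $K_i\CK_G\psi$ for $i\in G$ whenever it contains $\CK_G\psi$. For a type $w$, let
\[
\Kn_i(w)=\{\psi:K_i\psi\in w\cap\Gamma_0\},\qquad
\Kn_i^2(w)=\{\psi:K_i\psi\in\Gamma_0,\ K_iK_i\psi\in w\}.
\]
Put $wR_iv$ if
\begin{itemize}
\item $\Kn_i(w)\subseteq v$;
\item when $t\in B$, also $\Kn_i(w)\subseteq\Kn_i(v)$;
\item when $e\in B$, also $\Kn_i^2(w)=\Kn_i^2(v)=\Kn_i(v)\subseteq v$.
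\end{itemize}
If $t\in B$, then $R_i$ is transitive, by chaining the inclusions and equalities. If $e\in B$, $wR_iv$, and $wR_iu$, then $\Kn_i(v)=\Kn_i^2(v)=\Kn_i^2(u)=\Kn_i(u)\subseteq u$, so $vR_iu$.

Call a set $W$ of types \emph{closed} if the following hold for each $w\in W$. For each $K_i\psi\in\Gamma_0\setminus w$, some $v\in W\cap R_i(w)$ omits $\psi$. For each $\CK_G\psi\in\Gamma_0\setminus w$, some $G$-path in $W$ leads from $w$ to a type that omits $\psi$. A nonempty closed set is a structure in $\M_n^B$, and induction shows that a formula in $\Gamma_0$ holds at $w$ exactly when it belongs to $w$. So (iii) holds if some type in a closed set contains $\chi$. The largest closed set can be computed in exponential time, by repeatedly deleting types that violate a requirement. It remains to show that (i) yields a closed set with a type containing $\chi$.

Let $W$ consist of the sets $\Lambda\cap\Gamma$, where $\Lambda$ is maximal consistent in the system of (i). These are types, and one contains $\chi$. Let $Q_i$ be the canonical relation on maximal consistent sets. As in any normal modal logic, $K_i\psi\in\Lambda$ exactly when $\psi$ belongs to every member of $Q_i(\Lambda)$, and $Q_i$ has the properties in $B$. If $Q_i$ is Euclidean and $\Lambda Q_i\Lambda'$, then
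\[
Q_i^2(\Lambda)=Q_i^2(\Lambda')=Q_i(\Lambda')\ni\Lambda'.
\]
Hence, in all cases, $\Lambda Q_i\Lambda'$ implies $(\Lambda\cap\Gamma)R_i(\Lambda'\cap\Gamma)$. This gives the requirement for $K_i$.

Given $\CK_G\psi\in\Gamma_0$, let $U$ be the set of $w\in W$ such that every $G$-path in $W$ from $w$ ends in a type containing $\psi$. Let $\xi$ be a Boolean combination of members of $\Gamma$ such that $\xi\in\Lambda$ exactly when $\Lambda\cap\Gamma\in U$. If $\xi\in\Lambda$, $i\in G$, and $\Lambda Q_i\Lambda'$, then $\psi\land\xi\in\Lambda'$. So $\xi\rimp E_G(\psi\land\xi)$ is provable, and hence so is $\xi\rimp\CK_G\psi$. Every type in $U$ therefore contains $\CK_G\psi$, as required.
\end{proof}

We now come to the main step. Let $\chi$ be crisp and let $P=\Phi_\chi$. For $X\subseteq P$, let $\psi^X$ be the result of replacing $\dd_p$ and $\tr_p$ by $\bot$ in $\psi$, for all $p\notin X$. Put
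\[
\Theta_0=\bigwedge_{p\in P}\ \bigwedge_{i\le n}\bigl((\tr_p\rimp\dd_p)\land(\neg\dd_p\rimp K_i\neg\dd_p)\land(K_i\dd_p\lor K_i\neg\dd_p)\bigr).
\]
If $r\notin C$, let $\Theta_\chi=\Theta_0$. If $r\in C$, let $\Theta_\chi$ be the conjunction of $\Theta_0$ and all the formulas
\[
\Refl_i(\bot),\qquad\Refl_i(\psi^X),\qquad\Refl_i(\neg K_i\psi^X),
\]
where $i\le n$, $\psi$ is a subformula of $\chi$, and $X\subseteq P$. By Lemma~\ref{lem:crisp}(c), $\vdash\Theta_\chi$.

In a Kripke structure in $\M_n^{C^-}$ for the letters $\dd_p,\tr_p$ with $p\in P$, define
\[
V(w)=\{p\in P:w\sat\dd_p\},\qquad A_i(w)=\{p\in P:w\sat\dd_p\land K_i\dd_p\},
\]
and declare $p$ true at $w$ if $p\in P$ and $w\sat\tr_p$. We record two facts about an edge $wR_iv$.
\begin{itemize}
\item[(F1)] If $w\sat\Theta_0$, then $V(v)=A_i(w)\subseteq V(w)$.
\item[(F2)] If $w$ and $v$ satisfy $\Theta_0$ and $C^-\ne\emptyset$, then $A_i(v)=A_i(w)$.
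\end{itemize}
For (F1), clearly $A_i(w)\subseteq V(v)$. If $p\in V(v)$, then $K_i\neg\dd_p$ fails at $w$, so $\Theta_0$ gives $p\in A_i(w)$. For (F2), we have $A_i(v)\subseteq V(v)=A_i(w)$, and transitivity gives the reverse inclusion. If instead $R_i$ is Euclidean, then $vR_iv$, so $A_i(v)=V(v)$ by (F1).

\begin{lemma}\label{lem:lift}
Let $N\in\M_n^{C^-}$ be a structure in which $\Theta_\chi$ holds everywhere. There is an awareness model of type $C$ with the same worlds whose lift has the following property. For all worlds $w$, all $X\subseteq V(w)$, and all subformulas $\psi$ of $\chi$,
\begin{equation}\label{eq:truth}
(w,X)\sat\psi\quad\text{iff}\quad N,w\sat\psi^X.
\end{equation}
In particular, $(w,V(w))\sat\chi$ iff $N,w\sat\chi$.
\end{lemma}

\begin{proof}
In this proof, truth at a world always means truth in $N$. By (F1), if $p\notin V(w)$, then $\dd_p$ and $\tr_p$ are false at $w$ and at every world reachable from $w$. Hence
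\begin{equation}\label{eq:restrict}
w\sat\psi^X\quad\text{iff}\quad w\sat\psi^{X\cap V(w)}.
\end{equation}
So the last assertion of the lemma follows from (\ref{eq:truth}).

We use the sets $A_i(w)$ and the interpretation defined above. We shall choose relations $R_i'\supseteq R_i$ that give a model of type $C$ and satisfy the following whenever $wR_i'v$:
\begin{itemize}
\item[($*$)] $A_i(w)\subseteq V(v)$; moreover, if $\psi$ is a subformula of $\chi$, $Y\subseteq A_i(w)$, and $w\sat K_i\psi^Y$, then $v\sat\psi^Y$.
\end{itemize}
The edges of $R_i$ satisfy ($*$). If $r\notin C$, take $R_i'=R_i$; the model has type $C$ by (F2).

Suppose that $r\in C$. By $\Refl_i(\bot)$, each $R_i(w)$ is nonempty, so $K_i\neg\dd_p$ fails at $w$ for $p\in A_i(w)$. The remaining conjuncts of $\Theta_\chi$ therefore give
\begin{equation}\label{eq:T}
w\sat K_i\psi^Y\rimp\psi^Y\quad\text{and}\quad w\sat K_i\psi^Y\rimp\Diamond_iK_i\psi^Y\qquad\text{for }Y\subseteq A_i(w).
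\end{equation}
If $e\notin C$, let $R_i'$ be the reflexive closure of $R_i$. The model has type $C$ by (F2), and the new edges satisfy ($*$) by (\ref{eq:T}).

If $e\in C$, then all $u\in R_i(w)$ have the same successor set; call it $Z_i(w)$. Put $wR_i'v$ if $Z_i(w)=Z_i(v)$. This is an equivalence relation. It contains $R_i$, because $u\in R_i(w)$ implies $u\in R_i(u)$, and so $Z_i(u)=R_i(u)=Z_i(w)$. By (F1) and (F2), $V$ takes the value $A_i(w)$ throughout the nonempty set $Z_i(w)$. Hence $wR_i'v$ implies $A_i(w)=A_i(v)\subseteq V(v)$. Suppose also that $Y\subseteq A_i(w)$ and $w\sat K_i\psi^Y$. By the second part of (\ref{eq:T}), $\psi^Y$ holds throughout $Z_i(w)=Z_i(v)$, which contains $R_i(v)$. So $v\sat K_i\psi^Y$, and the first part of (\ref{eq:T}), at $v$, gives $v\sat\psi^Y$. This proves ($*$).

The lift now has two properties. Let $X\subseteq V(w)$, and let $\psi$ be a subformula of $\chi$.
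\begin{itemize}
\item[(L1)] If $w\sat K_i\psi^X$ and $(v,Y)\in\K_i(w,X)$, then $Y\subseteq V(v)$ and $v\sat\psi^Y$.
\item[(L2)] A path in $N$ from $w$ to $v$ gives a path in the lift, with the same sequence of agents, from $(w,X)$ to $(v,X\cap V(v))$.
\end{itemize}
For (L1), we have $Y=X\cap A_i(w)$. Applying (F1) and (\ref{eq:restrict}) to the worlds in $R_i(w)$ gives $w\sat K_i\psi^Y$, so ($*$) applies. Property (L2) follows from (F1).

We prove (\ref{eq:truth}) by induction on $\psi$. The cases of letters and Boolean connectives are immediate. Suppose that $(w,X)\sat O\psi$, and let $v$ be an $R_i$-successor of $w$ (if $O=K_i$) or the end of a $G$-path from $w$ in $N$ (if $O=\CK_G$). By (L2), $(v,X\cap V(v))\sat\psi$. By the induction hypothesis and (\ref{eq:restrict}), $v\sat\psi^X$. So $w\sat O\psi^X$.

Conversely, if $w\sat K_i\psi^X$, then (L1) and the induction hypothesis give $(w,X)\sat K_i\psi$. Finally, suppose that $w\sat\CK_G\psi^X$. For $i\in G$, the world $w$ satisfies $K_i\psi^X$ and $K_i(\CK_G\psi)^X$. By (L1), applied to both $\psi$ and $\CK_G\psi$, each $(v,Y)\in\K_i(w,X)$ has $Y\subseteq V(v)$ and $v\sat\psi^Y\land\CK_G\psi^Y$. Iterating, the same holds at the end of every $G$-path from $(w,X)$. The induction hypothesis gives $(w,X)\sat\CK_G\psi$.
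\end{proof}

\begin{corollary}\label{cor:equiv}
For crisp $\chi$, the following are equivalent:
\begin{itemize}
\item[(i)] $\chi$ is satisfiable in $\HH_n^C$;
\item[(ii)] in some structure in $\M_n^{C^-}$, $\Theta_\chi$ holds everywhere and $\chi$ holds somewhere;
\item[(iii)] $\chi$ is satisfiable in the lift of an awareness model of type $C$.
\end{itemize}
\end{corollary}

\begin{proof}
A structure in $\HH_n^C$, viewed as a Kripke structure, is in $\M_n^{C^-}$, and it satisfies $\Theta_\chi$ everywhere by Lemma~\ref{lem:sound}. So (i) implies (ii). Lemma~\ref{lem:lift} shows that (ii) implies (iii), and (iii) clearly implies (i).
\end{proof}

\section{Proofs of the Theorems}

\subsection{Completeness and small models}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Soundness is Lemma~\ref{lem:sound}. Suppose that $\phi$ is not provable, and let $\chi=\neg\Tr(\phi)$. By Lemma~\ref{lem:crisp}, $\neg\chi$ is not provable in the standard system for $C^-$ with the further axiom $\Theta_\chi$. (If $\phi\in\LL_n$, then neither $\chi$ nor $\Theta_\chi$ mentions common knowledge, so we can use the systems without it.)

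The formulas $\chi$ and $\Theta_\chi$ have $2^{O(|\phi|)}$ distinct subformulas, and only $O(|\phi|)$ if $r\notin C$. Lemma~\ref{lem:finite} gives a Kripke structure of exponential size in that number, in which $\Theta_\chi$ holds everywhere and $\chi$ holds somewhere. Lemma~\ref{lem:lift} turns it into a structure in $\HH_n^C(\Phi)$, each of whose spaces is a copy of the set of worlds, in which $\chi$ holds at some state. By Lemmas~\ref{lem:crisp}(a) and~\ref{lem:sound}, $\phi$ is not true at that state. This proves both parts.
\end{proof}

A formula $\phi$ is valid exactly when $\neg\Tr(\phi)$ is unsatisfiable, and a crisp formula $\chi$ is unsatisfiable exactly when $\neg\chi$ is valid. For Theorem~\ref{thm:cx} it therefore suffices to study satisfiability of crisp formulas.

\subsection{The cases with standard complexity}

\begin{proof}[Proof of Theorem~\ref{thm:cx}(a)]
The \emph{context} of an occurrence of a subformula in $\chi$ is the string of modal operators in whose scope it lies, outermost first. Let $\Box_\chi\xi$ be the conjunction of the formulas $\sigma\xi$, where $\sigma$ ranges over the contexts in $\chi$, including the empty one. It has polynomial length. It says that $\xi$ holds at every point \emph{reached by} a context, where $K_i$ is matched by one $i$-edge and $\CK_G$ by a $G$-path.

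\emph{From $\M_n^C$ to $\HH_n^C$.} Given a standard formula $\phi$, obtain $\chi$ by replacing each $p$ by $\tr_p$, and consider $\chi\land\Box_\chi\bigwedge_{p\in\Phi_\phi}\dd_p$. If $\phi$ is satisfiable in $\M_n^C$, set $A_i(w)=\Phi$ everywhere and lift. Conversely, if the new formula is satisfiable, it holds in a lift, by Corollary~\ref{cor:equiv}. The paths from $(w,X)$ project onto the paths from $w$. By induction, an occurrence with context $\sigma$ holds at a state $(w,X)$ reached by $\sigma$ exactly when the corresponding subformula of $\phi$ holds at $w$. So $\phi$ is satisfiable in $\M_n^C$.

\emph{From $\HH_n^C$ to $\M_n^C$ when $r\notin C$.} Map a crisp $\chi$ to $\chi\land\Box_\chi\Theta_0$. If $\chi$ is satisfiable, then so is this formula, by Corollary~\ref{cor:equiv}. Conversely, suppose that it holds at a world of $N\in\M_n^C$. Define $V$, $A_i$, and the interpretation as before. If $C\ne\emptyset$, delete every $i$-edge whose ends have different values of $A_i$. Intersecting with an equivalence relation preserves the properties in $C$, so we obtain an awareness model of type $C$.

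We claim that if $\psi$ occurs with context $\sigma$, and $w$ is reached by $\sigma$ in $N$, then $(w,V(w))\sat\psi$ iff $N,w\sat\psi$. For letters, this holds because $w\sat\Theta_0$. If $\psi=O\psi'$, then $\Theta_0$ holds at $w$ and along every path from $w$ matching $O$. By (F2), no edge on these paths is deleted. By (F1), the paths from $(w,V(w))$ matching $O$ are exactly their images under $v\mapsto(v,V(v))$. The claim follows by induction, so $\chi$ is satisfiable.

\emph{From $\HH_1^C$ to $\M_1^C$ when $r\in C$.} Reflexive Euclidean relations are transitive, so by Corollary~\ref{cor:equiv} we may assume that $C$ is $\{r\}$, $\{r,t\}$, or $\{r,t,e\}$. We omit the agent subscript. Obtain $\psi^\circ$ from $\psi$ by conjoining $K\dd_p$ to each occurrence of $\dd_p$ or $\tr_p$ that is not in the scope of a modal operator. Let
\[
\Theta_1=\Theta_0\land\bigwedge_\psi(K\psi\rimp\psi^\circ),
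\]
where $\psi$ ranges over the subformulas of $\chi$. This formula is valid in $\HH_1^C$. Indeed, if $\K(s)\subseteq S_A$, then $s_A\in\K(s)$ and $\K(s_A)=\K(s)$, so that $s_A\sat\psi$ iff $s\sat\psi^\circ$.

Let $d$ be the modal depth of $\chi$. Let $\chi'=\chi\land\bigwedge_{j=0}^{d+1}K^j\Theta_1$ if $\chi$ does not mention common knowledge, and $\chi'=\chi\land\Theta_1\land\CK\Theta_1$ if it does. If $\chi$ is satisfiable in $\HH_1^C$, then $\chi'$ is satisfiable in $\M_1^{C^-}$.

Conversely, let $\chi'$ hold at $w_0$ in $N\in\M_1^{C^-}$, and assume that $N$ is generated by $w_0$. Let $R'$ be the universal relation if $e\in C$, and the reflexive closure of $R$ otherwise. If $t\in C$, then $\Theta_1$ holds everywhere and $A$ is constant, by (F2). So $R'$ gives an awareness model of type $C$. If $e\in C$, then the worlds are $w_0$ and the members of $R(w_0)$, and $R(w)=R(w_0)$ for all $w$.

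Put $w'=w_0$ if $e\in C$, and $w'=w$ otherwise. If $w\sat\Theta_0$, then $(w,V(w))$ and $(w,A(w))$ have the same successors: the states $(v,V(v))$ for $v\in R(w)$, and $(w',A(w'))$. Also $R(w')=R(w)$, so $w$ and $w'$ agree on formulas that begin with a modal operator. We show by simultaneous induction on $\psi$ that
\[
(w,V(w))\sat\psi\ \text{ iff }\ w\sat\psi,\qquad(w,A(w))\sat\psi\ \text{ iff }\ w\sat\psi^\circ.
\]
If $\chi$ mentions common knowledge, this is claimed for all $w$. If not, it is claimed when the distance of $w$ from $w_0$ plus the depth of $\psi$ is at most $d$.

Only the modal cases need comment. The directions from left to right use the successors $(v,V(v))$. If $w\sat K\psi$, then $w'\sat\psi^\circ$ by $\Theta_1$, which takes care of the additional successor. If $w\sat\CK\psi$, then $w\sat K\psi$, and $\CK\psi$ holds at $w'$ and throughout $R(w)$, so the same argument can be iterated along any path.

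We have reduced satisfiability in $\HH_1^C$ to satisfiability in $\M_1^{C^-}$. The latter reduces to satisfiability in $\M_1^C$ by Theorem~\ref{thm:known}(b), since $\CK$ and $K$ coincide when the single relation is transitive.
\end{proof}

\subsection{The remaining upper bounds}

The formula $\Theta_\chi$ has length $2^{O(|\chi|)}$. So Corollary~\ref{cor:equiv} and Lemma~\ref{lem:finite} give the upper bound in Theorem~\ref{thm:cx}(d).

For (b) and (c), let $\chi$ be crisp and without common knowledge, and let $P=\Phi_\chi$. Take new letters $a_{i,p}$. For $Y\subseteq P$, let $\mi{aw}_{i,Y}$ be the conjunction of literals saying that $a_{i,p}$ holds exactly for $p\in Y$. Let $\mi{aw}'_{i,Y}$ be $\mi{aw}_{i,Y}$ if $C^-\ne\emptyset$, and $\top$ otherwise. For $X\subseteq P$, define a translation $\tau_X$ that commutes with the Boolean connectives. It takes $\dd_p$ and $\tr_p$ to $\top$ and $p$, respectively, if $p\in X$, and takes both to $\bot$ otherwise. Finally,
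\[
\tau_X(K_i\psi)=\bigwedge_{Y\subseteq P}\bigl(\mi{aw}_{i,Y}\rimp K_i(\mi{aw}'_{i,Y}\rimp\tau_{X\cap Y}(\psi))\bigr).
\]

An awareness model gives a Kripke structure in which $a_{i,p}$ means that $p\in A_i(w)$. Conversely, a structure in $\M_n^C$ gives an awareness model of type $C$: read off $A_i$ from the letters $a_{i,p}$ and, if $C^-\ne\emptyset$, delete the $i$-edges along which $A_i$ changes. In both cases, induction shows that $(w,X)\sat\psi$ in the lift iff $w\sat\tau_X(\psi)$ in the Kripke structure. By Corollary~\ref{cor:equiv}, $\chi$ is satisfiable in $\HH_n^C$ iff $\theta=\bigvee_{X\subseteq P}\tau_X(\chi)$ is satisfiable in $\M_n^C$. The formula $\theta$ has length $L=2^{O(|\chi|^2)}$ and modal depth $d\le|\chi|$. Theorem~\ref{thm:known}(a) now gives the upper bound in (c).

For (b), the class $\M_n^C$ consists of either the reflexive or the partitional structures, and we use the standard tree construction for formulas of small depth (cf.\ \cite{Hal95}). Start with a root labeled by a world that satisfies $\theta$. A node at level less than $d$, with label $w$, gets an $i$-child for each subformula $K_i\psi$ that is false at $w$. This child is labeled by a world in $R_i(w)$ where $\psi$ is false. In the partitional case, an $i$-child gets no $i$-children. The relation of agent $i$ is the reflexive closure of the $i$-child relation or, in the partitional case, its equivalence closure.

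Related nodes have related labels, and their levels differ by at most one. Induction shows that a subformula of depth at most $d-j$ has the same truth value at a node of level $j$ as at its label. (In the partitional case, an $i$-child uses the witnesses chosen for its parent.) The tree has at most $(L+1)^d=2^{O(|\chi|^3)}$ nodes. So a model of $\theta$ can be guessed and checked in nondeterministic exponential time.

\subsection{The lower bounds}

Let $n\ge2$ and $r\in C$. By Corollary~\ref{cor:equiv}, we need consider only lifts. Our formulas mention only agents 1 and 2; in the models we build, any other agents have the identity relation.

\paragraph{The vocabulary as a register.}
We use a finite set $P$ of propositions, consisting of \emph{register} propositions $y_1,\dots,y_m$ and a set $P_0$ of \emph{ordinary} propositions, one of which is $\mi{start}$. In formulas we write $p$ for $\tr_p$ when $p\in P_0$. For $\eta\in\{0,1\}^m$, let $X_\eta=P_0\cup\{y_j:\eta_j=1\}$, and write $w,\eta\sat\psi$ for $(w,X_\eta)\sat\psi$. Let $\mathbf1$ be the all-ones vector. By Lemma~\ref{lem:proj}, propositions outside $P$ can be ignored.

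A world $w$ is \emph{clear} if $P\subseteq A_1(w)\cap A_2(w)$. At a clear world, for $i=1,2$, we have $w,\eta\sat K_i\psi$ iff $v,\eta\sat\psi$ for all $v\in R_i(w)$. Define
\begin{gather*}
\mi{full}=\bigwedge_{p\in P}\dd_p,\qquad\mi{clear}=K_1\mi{full}\land K_2\mi{full},\\
\mi{drop}_j=K_1\mi{full}\land K_2\Bigl(\neg\dd_{y_j}\land\bigwedge_{p\in P\setminus\{y_j\}}\dd_p\Bigr),\\
L_m=\mi{clear}\land\mi{start},\qquad L_{j-1}=\mi{clear}\land\Diamond_1(\mi{drop}_j\land\Diamond_1L_j),\\
\mi{Load}(\alpha)=L_0\land(K_1K_2K_1K_1)^m(\mi{start}\rimp\alpha).
\end{gather*}
By reflexivity, $w,\mathbf1\sat\mi{clear}$ iff $w$ is clear.

Call an awareness model \emph{prepared at $o$} if there are distinct worlds $o,z_1,\dots,z_m$ such that $\mi{start}$ holds exactly at $o$, $oR_1z_jR_1o$ and $A_2(z_j)=P\setminus\{y_j\}$ for each $j$, and every other awareness set is $P$.

\begin{lemma}\label{lem:load}
Let $\alpha$ be a crisp formula over $P$, and consider the lift of a reflexive awareness model.
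\begin{itemize}
\item[(a)] If $\mi{Load}(\alpha)$ holds at some state, then there is a clear world $w$ such that $w,\eta\sat\alpha$ for all $\eta$.
\item[(b)] If the model is prepared at $o$ and $o,\eta\sat\alpha$ for all $\eta$, then $o,\mathbf1\sat\mi{Load}(\alpha)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), suppose that the formula holds at $(o_0,X)$. From $L_0$ we get $P\subseteq X$ and an $R_1$-path $o_0,z_1,o_1,\dots,z_m,o_m$. On this path each $o_j$ is clear, $P\subseteq A_1(z_j)$, $A_2(z_j)\cap P=P\setminus\{y_j\}$, and $\mi{start}$ holds at $o_m$. By reflexivity, there are two ways of following the sequence of agents $1,2,1,1$ from $o_{j-1}$ to $o_j$:
\[
o_{j-1}\xrightarrow{1}z_j\xrightarrow{2}z_j\xrightarrow{1}o_j\xrightarrow{1}o_j,
\qquad
o_{j-1}\xrightarrow{1}o_{j-1}\xrightarrow{2}o_{j-1}\xrightarrow{1}z_j\xrightarrow{1}o_j.
\]
In the lift, the first removes $y_j$, and no other member of $P$, from the vocabulary. The second removes no member of $P$. Choosing between them according to $\eta_j$ shows that $o_m,\eta\sat\alpha$ for every $\eta$.

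For (b), $L_0$ is witnessed by the path $o,z_1,o,\dots,z_m,o$. Every state reachable from $(o,P)$ has the form $(w,X_\eta)$, and $\mi{start}$ holds there only if $w=o$.
\end{proof}

\paragraph{Tables.}
Fix $\ell\le m$ and a finite alphabet $\Delta$. An \emph{address} is an element of $\{0,1\}^\ell$. Let $y$ denote the address given by the letters $\dd_{y_1},\dots,\dd_{y_\ell}$, and let $x$ denote the address given by $\ell$ ordinary propositions. For each $\gamma\in\Delta$, take an ordinary proposition $q_\gamma$. We write $[x=g(y)]$ for a Boolean formula expressing the indicated equation, and similarly for other equations. The maps $g$ that we use are constants, the identity, and the cyclic increment or decrement of a block of bits, so these formulas have polynomial length. Put
\[
\Sym_\gamma[g(y)]=\Diamond_2([x=g(y)]\land q_\gamma),
\]
and let $\mi{Tab}$ say that $\Sym_\gamma[y]$ holds for exactly one $\gamma$.

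Suppose that $w$ is clear and that $w,\eta\sat\mi{Tab}$ for all $\eta$. Then for each address $a$ there is exactly one symbol $\gamma$ such that some world in $R_2(w)$ has address $a$ and satisfies $q_\gamma$. Call it $f_w(a)$. If $y$ has value $a$ under $\eta$, then
\begin{equation}\label{eq:table}
w,\eta\sat\Sym_\gamma[g(y)]\quad\text{iff}\quad f_w(g(a))=\gamma.
\end{equation}
To \emph{attach} a table $f$ to a world $w$, we add to the $R_2$-class of $w$ one new world for each address $a$, at which $x$ has value $a$ and $q_{f(a)}$ is true.

In the models below, $R_2$ is always an equivalence relation in which each $z_j$ forms its own class. Ordinary propositions are false, and equivalence classes are singletons, unless stated otherwise. The awareness sets and the interpretation of $\mi{start}$ are those of a model prepared at $o$. In particular, $A_i$ is constant along $R_i$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cx}(b)]
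The following tiling problem is NEXPTIME-complete \cite[Section 6.1]{BGG}. The input consists of $\Delta$, relations $\mi{Hor},\mi{Ver}\subseteq\Delta^2$, a number $k$ in unary, and a word $\gamma_0\cdots\gamma_{k'-1}$ with $k'\le k$. The question is whether there is a map $f:(\mathbb Z/2^k\mathbb Z)^2\to\Delta$ with $f(j,0)=\gamma_j$ for $j<k'$, in which horizontally and vertically adjacent pairs belong to $\mi{Hor}$ and $\mi{Ver}$, respectively.

Take $m=\ell=2k$, view addresses as pairs, and let $\alpha$ be the conjunction of $\mi{Tab}$, $\bigwedge_{j<k'}\Sym_{\gamma_j}[(j,0)]$, and
\[
\bigvee_{(\gamma,\gamma')\in\mi{Hor}}\bigl(\Sym_\gamma[y]\land\Sym_{\gamma'}[y+(1,0)]\bigr),\qquad
\bigvee_{(\gamma,\gamma')\in\mi{Ver}}\bigl(\Sym_\gamma[y]\land\Sym_{\gamma'}[y+(0,1)]\bigr).
\]
If $\mi{Load}(\alpha)$ is satisfiable in $\HH_n^C$, then Lemma~\ref{lem:load}(a) and (\ref{eq:table}) give a tiling $f_w$. Conversely, given a tiling, attach it to $o$ and let $\{o,z_1,\dots,z_m\}$ be an $R_1$-class. By Lemma~\ref{lem:load}(b), $\mi{Load}(\alpha)$ is satisfied in the lift, which is partitional and hence in $\HH_n^C$.
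\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:cx}(c) and (d)]
EXPSPACE is alternating exponential time, and 2EXPTIME is alternating exponential space \cite{CKS}. Fix a one-tape alternating machine that runs in exponential time for (c), or in exponential space for (d). We may assume that all its computation paths halt, and that each nonhalting configuration has two successors, numbered 0 and 1. Given an input, choose $\ell$, polynomial in its length, such that the input and the computation use fewer than $2^\ell$ cells. For (c), require also that every path has fewer than $2^\ell-1$ steps.

A configuration is a table $f:\mathbb Z/2^\ell\mathbb Z\to\Delta$, where a symbol records the content of a cell and, for the scanned cell, the state. There are maps $\delta_0,\delta_1:\Delta^3\to\Delta$ such that the $b$-successor of a nonhalting configuration $f$ is
\[
a\mapsto\delta_b(f(a-1),f(a),f(a+1)).
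\]

We use further ordinary propositions $\mi{conf}$, $\mi{br}_0$, and $\mi{br}_1$. For (c), take $m=2\ell$, let $y'$ be the number held in the second half of the register, and let $x'$ be a clock given by $\ell$ more ordinary propositions. For (d), take $m=\ell$. Define a formula $\mi{now}$ and operators $\Nx_b$ and $U$ as follows.
\[
\begin{array}{l|l|l|l}
 & \mi{now} & \Nx_b\psi & U\\ \hline
\text{(c)} & [x'=y'] & K_1\bigl((\mi{conf}\land\mi{br}_b\land[x'=y'+1])\rimp\psi\bigr) & K_1\\
\text{(d)} & \top & K_2\bigl(\mi{br}_b\rimp K_1(\mi{conf}\rimp\psi)\bigr) & \CK_{\{1,2\}}
\end{array}
\]
Let $\mi{Step}$ be the conjunction of the following formulas:
\begin{itemize}
\item $(\Sym_\gamma[y-1]\land\Sym_{\gamma'}[y]\land\Sym_{\gamma''}[y+1])\rimp\Nx_b\,\Sym_{\delta_b(\gamma,\gamma',\gamma'')}[y]$, for all $b,\gamma,\gamma',\gamma''$;
\item $\Sym_\gamma[y]\rimp(\neg\Nx_0\bot\land\neg\Nx_1\bot)$, if $\gamma$ carries a universal state;
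\item $\Sym_\gamma[y]\rimp(\neg\Nx_0\bot\lor\neg\Nx_1\bot)$, if $\gamma$ carries an existential state;
\item $\neg\Sym_\gamma[y]$, if $\gamma$ carries a rejecting state.
\end{itemize}
Let $f_0$ be the initial configuration, and let $I$ be the polynomial-size set of addresses at which $f_0$ is not the blank symbol. Put
\begin{align*}
\mi{Init}&=\bigwedge_{a\in I}\Sym_{f_0(a)}[a]\land\Bigl(\Sym_{\rm blank}[y]\lor\bigvee_{a\in I}[y=a]\Bigr),\\
\beta&=\bigl((\mi{full}\land(\mi{conf}\lor\mi{br}_0\lor\mi{br}_1))\rimp\mi{clear}\bigr)\land\bigl(\mi{conf}\rimp(\mi{Tab}\land(\mi{now}\rimp\mi{Step}))\bigr),\\
\alpha&=\mi{conf}\land\mi{Init}\land\beta\land U\beta.
\end{align*}
The formula $\mi{Load}(\alpha)$ can be computed in polynomial time. We show that it is satisfiable iff the machine accepts.

\emph{Suppose that it is satisfiable} in the lift of a model of type $C$. Call $w$ \emph{good} if $w,\eta\sat\mi{conf}\land\beta\land U\beta$ for all $\eta$. A good world is clear (take $\eta=\mathbf1$) and has a table $f_w$. By Lemma~\ref{lem:load}(a), some good world has table $f_0$.

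We define the $b$-children of a good world $w$. In case (c), they are the worlds in $R_1(w)$ that satisfy $\mi{conf}\land\mi{br}_b$ and whose clock is one more than that of $w$, modulo $2^\ell$. They are good because $w$ is clear and the lift satisfies condition ($t$). In case (d), they are the worlds $v$ satisfying $\mi{conf}$ such that $wR_2uR_1v$ for some $u$ satisfying $\mi{br}_b$. Any such $u$ is clear, since $u,\mathbf1\sat\beta$. So the register is unchanged along the two edges, and $v$ is good by the semantics of common knowledge.

In both cases, if $w,\eta\sat\mi{now}$, then $w,\eta\sat\Nx_b\psi$ iff $v,\eta\sat\psi$ for every $b$-child $v$ of $w$. For each address $a$, some $\eta$ makes $\mi{now}$ true at $w$ and gives $y$ the value $a$. Suppose that $f_w$ is a configuration reachable from $f_0$. By $\mi{Step}$ and (\ref{eq:table}), its state is not a rejecting state. If it is nonhalting, then every $b$-child of $w$ has the $b$-successor of $f_w$ as its table. Moreover, $b$-children exist for both values of $b$ if $f_w$ is universal, and for at least one if it is existential. Induction on the height of the computation tree below $f_w$ shows that $f_w$ leads to acceptance. In particular, the machine accepts.

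\emph{Suppose that the machine accepts.} Take an accepting computation tree, with one child at each existential node and two at each universal node, and call its root $o$. Make each node a world satisfying $\mi{conf}$, attach its configuration to it, and add the worlds $z_1,\dots,z_m$.

In case (c), let the clock of a node be its depth, and let $\mi{br}_b$ hold at each node that is the $b$-successor of its parent. Let $R_1$ be the reflexive transitive closure of the parent-to-child edges and the edges $o\to z_j\to o$. This is a model of type $\{r,t\}$. The clock does not wrap around, so the nodes in $R_1(w)$ whose clock is one more than that of a node $w$ are exactly its children in the tree.

In case (d), whenever $v$ is the $b$-successor of $w$ in the tree, add a world $u_v$ satisfying $\mi{br}_b$ to the $R_2$-class of $w$, and let $\{u_v,v\}$ be an $R_1$-class. Let $\{o,z_1,\dots,z_m\}$ be another $R_1$-class. This model is partitional, so it has type $C$.

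In both models, every world other than the $z_j$ is clear. When $\mi{now}$ holds at a node, $\Nx_b$ refers just to its $b$-successor in the tree, and is vacuous if there is none. Hence $w,\eta\sat\beta$ for all $w$ and $\eta$. The states $(w,X_\eta)$ are closed under the $\K_i$, so $o,\eta\sat\alpha$ for all $\eta$. Lemma~\ref{lem:load}(b) completes the proof of the lower bounds, and of Theorem~\ref{thm:cx}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Take a machine without existential states that, on inputs of length $k$, branches to write each binary word of length $2^{k+1}$ and then accepts. It runs in exponential time. Let $\phi_k$ be the formula $\mi{Load}(\alpha)$ just constructed for such an input; it is satisfiable.

Suppose that $\phi_k$ is satisfied in a structure in $\HH_n^C$. By Lemma~\ref{lem:proj}, it holds at a state in $W=\bigcup_{X\subseteq P}S_X$. This set is closed under the $\K_i$, so it is a Kripke structure in $\M_n^{C^-}$ in which $\Theta_{\phi_k}$ holds everywhere. Lemma~\ref{lem:lift} gives an awareness model with set of worlds $W$ whose lift satisfies $\phi_k$. By the preceding proof, every reachable configuration is the table of a good world, so $|W|\ge2^{2^{k+1}}$. Since $W$ is a union of $2^{|P|}$ spaces and $|P|$ is polynomial in $k$, one of these spaces has at least $2^{2^k}$ states when $k$ is large.
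\end{proof}

\end{document}
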